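# Memory Capacity of Sigma-Pi-Sigma Networks With Threshold Nodes: A Sharp Law in the Order and Number of Product Nodes for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigma-Pi-Sigma networks are valued for their memory capacity, but their product layer is large and is usually pruned. This paper determines how much memory that layer provides. Consider a network with $P$ inputs, $N$ hard-limiting summation nodes, and $Q\ge N$ product nodes of order at most $r\ge2$. For Gaussian inputs and random labels, in the limit $P\to\infty$ followed by $N\to\infty$, it stores

$$(1+o(1))\,NP\log_2\!\Big(\sqrt N\,\min\{r,\log_2Q,\sqrt N\}\Big)$$

patterns. To leading order, each further pattern adds $\ln2$ to the smallest attainable entropy error. Thus polynomially many product nodes give no leading-order gain over an additive network, while the full product layer doubles the capacity. That layer can be pruned from $2^N$ to $2^{\sqrt N}$ nodes without leading-order loss, and the exponent $1/2$ cannot be lowered. The storage construction also works for logistic nodes. The converse is proved for hard-limiting nodes.

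## I. Introduction

Higher-order neural networks multiply signals as well as add them [1]. In the Sigma-Pi-Sigma neural network (SPSNN) [2], a summation layer feeds a product layer, whose outputs are combined linearly. With $N$ summation nodes there are $2^N$ possible products, so the size of the product layer is a central concern.

Fan, Huang, Zurada, Peng and Li [3] recently trained SPSNNs with the entropy error and a graph Laplacian penalty. They motivate the architecture by its larger memory capacity, start from the full product layer, and count the nodes that survive regularization. Their study raises two questions that convergence theorems cannot answer. How much memory do product nodes add? How many can be removed before that memory is lost?

Counting gives an upper bound of $(1+o(1))\log_2N$ patterns per hidden weight for threshold nodes [4]. This bound is the same for every read-out, so it cannot distinguish one product layer from another. To my knowledge, no matching bounds were known as a function of the order or the number of products. The contributions of this paper, all for Gaussian inputs and in the iterated limit above, are as follows.

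(1) For hard-limiting nodes, the capacity is determined to leading order for every $r\ge2$ and $Q\ge N$. The converse allows arbitrary real weights and a product layer chosen after seeing the data.

(2) In the same setting, the smallest entropy error on random labels is determined at every load. Below capacity, all labelings can be stored, with either hard-limiting or logistic nodes.

(3) The converse rests on a new determinant inequality, Lemma A.4. It converts a sensitivity bound for independent bits into a bound for correlated hidden nodes, without assuming that the read-out is monotone.

(4) For the full logistic network of [3], the graph-regularized error has infimum zero on every labeling of $(1-o(1))NP\log_2N$ patterns.

Section II reviews related work and Section III describes the network. Section IV states the results, Section V discusses pruning, and Section VI concludes. The proofs are in the Appendix.

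## II. Related Work

### A. Memory Capacity

A single threshold node stores two random patterns per weight [5]. Baum [6] showed that one hidden layer stores order $NP$ patterns in general position. His pairs of nearby hyperplanes are used below. The counting bound is due to Mitchison and Durbin [4]. Sakurai [7] obtained order $NP\log N$ for additive networks on specially chosen inputs, and Vershynin [8] treated deep networks up to logarithmic factors.

Sharper results for random inputs come mainly from nonrigorous replica calculations with a fixed read-out. These predict that the tree parity machine attains the counting bound [9] and that the fully connected committee machine stores order $\sqrt{\ln N}$ patterns per weight [10]. Smooth activations are treated in [11].

The closest rigorous work is that of Montanari and Zhou [12]. They bound the interpolation threshold under a margin condition, and use second moments to find projections of Gaussian data with a prescribed distribution. Lemma A.1 follows their second-moment approach and adds an amplification step that handles all labelings at once.

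### B. Sensitivity and Probabilistic Tools

Gotsman and Linial [13] conjectured that the sign of a polynomial of degree $d$ in $n$ bits has average sensitivity $O(d\sqrt n)$. Kane [14] obtained the correct exponent of $n$ for fixed $d$, and the bound itself was proved in [15].

It does not apply directly to hidden nodes, because their outputs are dependent. For nearly parallel hyperplanes, even an additive read-out can be sensitive to every node. The dependence is handled here by a rescaling in the spirit of Forster [16], the Park–Pham theorem [17], and matrix concentration [18], [19].

## III. Network Description

### A. SPSNN With the Entropy Error

Let $g(t)=1/(1+e^{-t})$. For $x\in\mathbb R^P$, summation node $i$ outputs

$$\sigma_i(x)=\mathbf 1[W_i\cdot x>\theta_i]\quad\text{(hard-limiting)}\qquad\text{or}\qquad\sigma_i(x)=g(W_i\cdot x-\theta_i)\quad\text{(logistic)}.$$

The network output is $g(F(x))$, where

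$$F(x)=\sum_{q=1}^Qw_{0q}\prod_{i\in\Lambda_q}\sigma_i(x),\qquad\Lambda_q\subset\{1,\dots,N\},\quad|\Lambda_q|\le r.\tag{III.1}$$

The class $\mathcal N(N,Q,r)$ consists of all such networks, with the weights, thresholds and sets $\Lambda_q$ free. For samples $\{X^j,O^j\}_{j=1}^J$ with $O^j\in\{0,1\}$, the entropy error is

$$\widetilde E(W)=\sum_{j=1}^J\ln\Big(1+e^{-(2O^j-1)F(X^j)}\Big).\tag{III.2}$$

A network *stores* the samples if $(2O^j-1)F(X^j)>0$ for all $j$. Scaling its output weights then drives $\widetilde E$ to zero.

### B. Graph Regularization

Let $V$ have rows $W_i$, let $X$ have columns $X^j$, and let $L$ be a positive semidefinite graph Laplacian on the samples. The error used in [3] is

$$E(W)=\widetilde E(W)+\frac\lambda2\operatorname{tr}\big((VX)L(VX)^T\big),\qquad\lambda\ge0.\tag{III.3}$$

A hard-limiting node is unchanged when $(W_i,\theta_i)$ is multiplied by a positive number. For such nodes, $E$ and $\widetilde E$ therefore have the same infimum over $\mathcal N(N,Q,r)$, denoted by $E_{\min}$.

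## IV. Main Results

The following assumptions are used.

(A1) The inputs $X^j$ are independent $N(0,I_P)$ vectors, and $J=\lfloor\alpha NP\rfloor$ with $\alpha>0$.

(A2) The targets $O^j$ are independent fair bits, independent of the inputs.

(A3) $r\ge2$ and $Q\ge N$. The parameters $N,Q,r,\alpha$ are fixed while $P\to\infty$.

"With high probability" refers to this limit. Define

$$r_*=\min\{r,\log_2Q,\sqrt N\},\qquad\alpha_c=\log_2\big(r_*\sqrt N\big).\tag{IV.1}$$

In each theorem, $\varepsilon\in(0,1)$ is arbitrary and $N\ge N_0(\varepsilon)$, where $N_0$ depends only on $\varepsilon$.

**Theorem IV.1.** *Assume (A1), (A3) and $\alpha\le(1-\varepsilon)\alpha_c$. With high probability, each of the $2^J$ labelings is stored by a network in $\mathcal N(N,Q,r)$. This holds for hard-limiting and for logistic nodes, and the sets $\Lambda_q$ can be fixed in advance.*

**Theorem IV.2.** *Assume (A1)–(A3), with hard-limiting nodes. With high probability,*

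$$\left|\frac{E_{\min}}{J\ln2}-\max\Big\{0,\,1-\frac{\alpha_c}{\alpha}\Big\}\right|\le\varepsilon.\tag{IV.2}$$

*If $\alpha\ge(1+\varepsilon)\alpha_c$, then with high probability no network in $\mathcal N(N,Q,r)$ stores the samples.*

**Theorem IV.3.** *Assume (A1) and (A3), with logistic nodes, zero thresholds, all $2^N$ products, and $\alpha\le(1-\varepsilon)\log_2N$. With high probability, $\inf_WE(W)=0$ for every labeling, every $\lambda\ge0$ and every positive semidefinite $L$. The infimum is not attained.*

**Remark.** The formula has a geometric explanation. Arrange the hyperplanes in pairs at angle $d$. A typical input lies between the members of about $Nd$ pairs, so the parity of all hidden outputs usually agrees with a polynomial of degree about $\sqrt{Nd}$. Order $r$ thus permits $d\approx r^2/N$. Parity detects displacements of size $1/N$, so each pair carries $\log_2N+\log_2(Nd)=2\log_2(r\sqrt N)$ bits per input coordinate. Theorem IV.2 shows that no other arrangement does better to leading order.

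## V. Consequences for Pruning

Table I evaluates (IV.1) in the main regimes.

**TABLE I.** Capacity per hidden weight for hard-limiting nodes.

| Product layer | Limit of $\alpha_c/\log_2N$ |
|---|---|
| $Q\le\exp(N^{o(1)})$, any order | $1/2$ |
| $r=N^{o(1)}$, any number of nodes | $1/2$ |
| $\min\{r,\log_2Q\}=N^\beta$, $0<\beta<1/2$ | $1/2+\beta$ |
| $r\ge\sqrt N$ and $Q\ge2^{\sqrt N}$ | $1$ |

In the first two rows, the construction that attains capacity uses no multiplication. The converse covers data-dependent sets $\Lambda_q$, so it applies to every pruning method. Any method that preserves the full leading-order capacity must keep $2^{N^{1/2-o(1)}}$ product nodes, some of order at least $N^{1/2-o(1)}$.

Since $Q$ is fixed while $P\to\infty$, the output weights form a vanishing fraction of all weights. The gain arises because a richer product layer extracts more information from each hidden weight.

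## VI. Conclusion

For Gaussian data and hard-limiting nodes, the leading-order capacity and minimal entropy error of a wide SPSNN depend on its product layer only through $\min\{r,\log_2Q,\sqrt N\}$. For the full logistic network, the graph penalty does not prevent memorization below $\log_2N$ patterns per weight.

The results are asymptotic and concern the existence of weights. They do not show that gradient training finds them. A matching converse for unsaturated logistic nodes with unbounded weights is also not proved here.

## Appendix

Write $\ell=\ln N$ and let $\gamma$ be standard Gaussian measure. Throughout, $N$ is large. Constants $c,C>0$ may depend on a fixed small parameter $\tau$. The following known facts are used.

**(F1)** Let $z,z'$ be jointly Gaussian standard vectors in $\mathbb R^k$ with $\mathbb Ezz'^T=K$ and $\|K\|<1$. Put

$$\mathcal I(K)=-\tfrac12\ln\det(I-KK^T)\ge\tfrac12\|K\|_F^2,\qquad c_f(K)=\mathbb Ef(z)f(z').$$

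The joint density is at most $e^{\mathcal I(K)}$. If $f_n$ are the Hermite components of $f$, then $|c_f(K)|\le\sum_n\|K\|^n\|f_n\|_2^2$.

If $U,U'$ are $k\times P$ matrices with orthonormal rows and $U'$ is Haar distributed, then $UU'^T$ has density $C_Pe^{-(P-2k-1)\mathcal I(K)}$ on $\{\|K\|<1\}$. For fixed $k$, $C_P=e^{o(P)}$.

**(F2)** (Park–Pham [17].) Let $\mathcal F$ be an increasing family of subsets of a set of size at most $N$. Suppose that a random set, containing each element independently with probability $p$, lies in $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and

$$\sum_{T\in\mathcal G}\big(p/(C\ell)\big)^{|T|}\le1/2,$$

where $C$ is absolute.

**(F3)** (Maurey–Pisier [18].) For a Lipschitz map $\Psi$, a convex function $\Phi$, and independent standard Gaussian vectors $\xi,\xi'$,

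$$\mathbb E\Phi\big(\Psi(\xi)-\mathbb E\Psi\big)\le\mathbb E\Phi\big(\tfrac\pi2D\Psi(\xi)\xi'\big).$$

Also, $\mathbb E\operatorname{tr}\exp(\sum_i\xi_iA_i)\le\operatorname{tr}\exp(\frac12\sum_iA_i^2)$ for symmetric matrices $A_i$ [19].

### A. Lemmas for Storage

**Lemma A.1.** *Let $f:\mathbb R^k\to[-1,1]$ be constant on each open cell of a finite hyperplane arrangement and orthogonal in $L^2(\gamma)$ to affine functions. Put $\mu=(1+f)\gamma$ and $h_0=\int(1+f)\ln(1+f)\,d\gamma$. Suppose that $a>0$ and $H\ge k$ satisfy*

$$ah_0\le H-1,\qquad|c_f(K)|\le\frac1{16a}\quad\text{whenever }\mathcal I(K)\le H.\tag{A.1}$$

*Let $Y$ have $m=\lfloor aP\rfloor$ independent $N(0,I_P)$ columns. Fix $\beta,A>0$. For large $P$, with probability at least $1-e^{-AP}$, there is a $k\times P$ matrix $U$ such that every union $Z$ of open cells contains at least $(\mu(Z)-\beta)m$ columns of $UY$.*

*Proof.* Prescribe a count $\mu(Z)m+O(1)$ for each cell $Z$, with total $m$ and with count zero if $\mu(Z)=0$. Let $\mathcal S$ consist of the $m$-tuples having these counts and at most $\beta m/3$ entries within distance $s$ of a hyperplane.

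Under $\mu^m$, the counts have probability at least $P^{-O(1)}$. For small fixed $s$, the distance condition fails with exponentially small probability. On $\mathcal S$ we have $\prod_j(1+f(z_j))=e^{mh_0+O(1)}$. Hence $p:=\gamma^m(\mathcal S)=e^{-mh_0+o(P)}$. For $U,U'$ with orthonormal rows and $K=UU'^T$, it follows that

$$p^{-2}\Pr(UY\in\mathcal S,\ U'Y\in\mathcal S)\le e^{o(P)}\min\{e^{mh_0},(1+c_f(K))^m\}.\tag{A.2}$$

If $\mathcal I(K)\le H$, then $|c_f(K)|\le\mathcal I(K)/(2a)$. For $\|K\|\ge1/2$, this follows from (A.1). For $\|K\|<1/2$, use $|c_f(K)|\le4\|K\|^2c_f(I/2)$ and $\mathcal I(I/2)\le k\le H$.

Fix $\rho>0$. By (F1) and (A.1), the Haar integral of (A.2) over $\|K\|_F>\rho$ tends to zero. Here the second bound in the minimum is used when $\mathcal I(K)\le H$, and the first otherwise.

Let $\Omega(Y)=\{U:UY\in\mathcal S\}$ have Haar measure $v$. Let $v'$ be the measure of the pairs in $\Omega(Y)^2$ with $\|UU'^T\|_F>\rho$. Then $\mathbb Ev^2\ge p^2$ and $\mathbb Ev'=o(p^2)$. Since $v\le1$, the event $\mathcal G=\{v'<\rho^2v^2\}$ satisfies

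$$\Pr(\mathcal G)\ge\mathbb E(v^2-v'/\rho^2)\ge p^2/2.$$

For $Y_0\in\mathcal G$, the average of $U^TU$ over $\Omega(Y_0)$ has squared Frobenius norm equal to the average of $\|UU'^T\|_F^2$. This is at most $(k+1)\rho^2$.

By Gaussian concentration, with probability at least $1-e^{-AP}$ there is $Y_0\in\mathcal G$ with $\|Y-Y_0\|_F^2\le A'P$. The constant $A'$ does not depend on $\rho$. Averaging gives $U\in\Omega(Y_0)$ with

$$\|U(Y-Y_0)\|_F^2\le\rho\sqrt{k+1}\,A'P.$$

For small $\rho$, at most $\beta m/3$ projected columns move by more than $s$. Thus at most $2\beta m/3$ leave their cells. □

Define the *wedge*

$$\omega_d(u,v)=\mathbf 1[u+dv>0]-\mathbf 1[u-dv>0].$$

Off its two lines, it is odd and equals $\operatorname{sgn}(v)\mathbf 1[|u|<d|v|]$. Its support has Gaussian measure $\delta=(2/\pi)\arctan d\le d$.

**Lemma A.2.** *Fix $\tau\in(0,1/10]$. Let $N/4\le n\le N/2$, $k=2n+3$, and $N^{-1+2\tau}\le d\le1$. On $\mathbb R^k$ put*

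$$S=\sum_{b=1}^n\omega_d(u_b,v_b),\qquad f=(-1)^S\operatorname{sgn}(t_1t_2t_3).$$

*Then $|c_f(K)|\le e^{-cN^\tau}$ whenever*

$$\mathcal I(K)\le H_0:=(1-\tau)^2k\ell-(n+3)\ln(1/d)-1.$$

*Proof.* Put $s=N^{-1+\tau}$. Let $D$ be diagonal, with entry $1$ at each $u_b$ and $d$ elsewhere. The matrix $D(I-KK^T)D$ has eigenvalues at most $1$ and log-determinant greater than $-2(1-\tau)^2k\ell$. At least $\tau k$ of its eigenvalues are therefore at least $s^2$. For an orthogonal projection $\Pi$ of rank at least $\tau k$,

$$I-KK^T\succeq\Sigma:=s^2D^{-1}\Pi D^{-1},\qquad\|\Sigma\|\le1/2.$$

We may thus write $z=z_0+\zeta$, with $\zeta\sim N(0,\Sigma)$ independent of $(z_0,z')$. For an independent copy $\zeta'$, Cauchy–Schwarz gives

$$c_f(K)^2\le\mathbb Ef(z_0+\zeta)f(z_0+\zeta').\tag{A.3}$$

Write $z_0+\zeta=\bar z+\xi/\sqrt2$, where $\xi$ is standard and independent of $(\bar z,\zeta,\zeta')$. Then $\bar z\sim N(0,I/2)$. Put $e=D(\zeta'-\zeta)\sim N(0,2s^2\Pi)$, and let $e_b,\bar z_b\in\mathbb R^2$ denote the blocks.

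Every coordinate satisfies $\mathbb E|e_i|\ge s\Pi_{ii}$. By Gaussian concentration, with probability $1-e^{-cN}$,

$$|\bar z|^2\le k,\qquad|e|^2\le4ks^2,\qquad\sum_b|e_b|\ge\tau ks/2.$$

Blocks with $|\bar z_b|>16/\tau$ contribute at most $\tau ks/8$ to the last sum, by Cauchy–Schwarz. Blocks with $|e_b|>d$ contribute at most $4ks^2/d=o(ks)$. The remaining blocks contribute at least $\tau ks/4$.

Condition on $\bar z$ and $e$, and consider a remaining block. Its two forms $u\pm dv$ are shifted by at most $\sqrt2d$, and one is shifted by at least $|e_b|$. Suppose that $v\in[2,3]$ and that this form lies between zero and the negative of its shift. It then changes sign. The other form does not, because the two differ by at least $4d$.

This region has area at least $|e_b|$ and lies in a fixed bounded set. So $(-1)^{\omega_d}$ changes with probability at least $c|e_b|$. It stays unchanged with probability at least $c$, as seen on $[10,11]\times[0,1]$.

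The blocks are conditionally independent. The conditional expectation in (A.3) therefore has modulus at most $\prod_b(1-c|e_b|)\le e^{-cN^\tau}$, where the product is over the remaining blocks. □

### B. Lemmas for the Converse

Coordinate $i$ is *pivotal* for a function $h$ on $\{0,1\}^N$ if flipping it changes $h$. Say that $h$ has *sensitivity bound* $B$ if, at a uniform point of any subcube with $n$ free coordinates, the expected number of pivotal free coordinates is at most $B\sqrt n$.

**Lemma A.3.** *Regard $F$ in (III.1) as a function of $\sigma\in\{0,1\}^N$, with $Q\ge N$. For an integer $\kappa\ge2$, the function $\lfloor\kappa g(F)\rfloor$ has sensitivity bound $20\kappa r_*$.*

*Proof.* First, the sign of a polynomial $p$ of degree at most $d$ on $\{\pm1\}^n$ has average sensitivity at most $6d\sqrt n$. Up to the constant, this is the theorem of [15]. Since that work is a preprint, a proof is included, with no claim of originality.

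Assume $d\le\sqrt n$, and perturb $p$ so that it has no zeros on the cube. Use the counting inner product. Let $V_k=\{|p|^{1/2}q:\deg q\le k\}$, let $\Pi_k$ project onto $V_k\ominus V_{k-1}$, and put $A=\sum_k(k-n/2)\Pi_k$. Since $\Pi_k$ has rank $\binom nk$, we have $\|A\|_F^2=n2^n/4$.

Multiplication $Z_j$ by $x_j$ is symmetric and maps $V_k$ into $V_{k+1}$. Thus $e^{itA}Z_je^{-itA}$ is a trigonometric polynomial of degree at most one, and Bernstein's inequality gives $\|AZ_j-Z_jA\|\le1$. Consequently $A_{xy}^2\le1/4$ for $x\ne y$, and

$$\sum_{x,y}\operatorname{dist}(x,y)A_{xy}^2\le n2^n/4=\sum_{x,y}A_{xy}^2.$$

The squared entries at Hamming distance at least two therefore sum to at most $\sum_xA_{xx}^2$.

Let $M$ be multiplication by $b(x)=\operatorname{sgn}p(x)\prod_jx_j$. Then $\Pi_kM\Pi_l=0$ if $k+l<n-d$. The numbers $2^{-n}\|\Pi_kM\Pi_l\|_F^2$ form a joint law of two $\operatorname{Bin}(n,1/2)$ variables $k,l$, under which $a:=k-n/2+d\ge a':=n/2-l$. Hence

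$$\mathbb E(a-a')^2\le2\mathbb E(a|a|-a'|a'|)\le2d\sqrt n+2d^2.$$

Since $\mathbb E(a-a')=d$,

$$4\sum_{b(x)=b(y)}A_{xy}^2=\|AM+MA\|_F^2=2^n\,\mathbb E(k+l-n)^2\le3d\sqrt n\,2^n.$$

The sum includes the diagonal and all sensitive edges. If there are $m$ ordered sensitive edges, it follows that

$$n2^n/4\le(n2^n-m)/4+\tfrac32d\sqrt n\,2^n.$$

This proves the bound $6d\sqrt n$.

Now $\lfloor\kappa g(F)\rfloor$ is a sum of $\kappa-1$ indicators $\mathbf 1[F\ge t]$. On a subcube, each has average sensitivity at most $\min\{6r,\sqrt N\}\sqrt n$. Deleting the monomials of degree above $\lceil\log_2(QN)\rceil$ from the restricted polynomial changes it on at most a fraction $1/N$ of the subcube. This changes average sensitivity by at most $2$, which gives the further bound $20\sqrt n\log_2Q$. □

**Lemma A.4.** *Let $w_1,\dots,w_N\in\mathbb R^N$ be unit vectors whose Gram matrix is $\succeq N^{-6}I$, and let $\theta_i\in\mathbb R$. Let $h$ have sensitivity bound $B\ge1$, and evaluate it on the bits $\mathbf 1[w_i\cdot x>\theta_i]$, where $x\sim\gamma$. Put*

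$$\pi_i=(2\pi)^{-1/2}e^{-\theta_i^2/2}\Pr(i\text{ is pivotal}\mid w_i\cdot x=\theta_i).$$

*Then, uniformly in these data,*

$$\tfrac12\ln\det\Big(I+N^2\sum_i\pi_i^2w_iw_i^T\Big)\le N\ln(B\sqrt N)+o(N\ell).\tag{A.4}$$

*Proof.* Fix $\tau\in(0,1/4)$. The symbol $\lesssim$ hides a factor $C\ell^C$. A quantity is *negligible* if it is smaller than every fixed power of $1/N$.

*Step 1: Rescaling.* The function

$$a\mapsto\ln\det\Big(I+\sum_je^{a_j}w_jw_j^T\Big)-\tau\sum_ja_j$$

is coercive. Indeed, expansion in principal minors bounds the determinant below by a positive multiple of $\prod_j\max(1,e^{a_j})$. At a minimizer, put

$$\lambda_j=e^{-a_j/2},\qquad M=I+\sum_j\lambda_j^{-2}w_jw_j^T,\qquad u_j=\lambda_j^{-1}M^{-1/2}w_j.$$

Then

$$|u_j|^2=\tau,\qquad\sum_ju_ju_j^T=I-M^{-1}\preceq I.\tag{A.5}$$

In particular, $\lambda_j\le\tau^{-1/2}$. The dual basis vector $v$ of $w_j$ has $|v|^2\le N^6$, so

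$$\lambda_j^{-2}\le\tau v^TMv\le\tau(N^6+\lambda_j^{-2}).$$

Thus $\lambda_j\ge N^{-3}$ and $\|M\|\le2N^7$. Taking the trace in (A.5) shows that at most $2\tau N$ eigenvalues of $M$ exceed $2$. Hence

$$\tfrac12\ln\det M\le7\tau N\ell+N.\tag{A.6}$$

Define

$$y_j=\frac{w_j\cdot x-\theta_j}{\lambda_j},\qquad t_j=N\lambda_j\pi_j,\qquad\Delta(i,j)=\min_\pm|u_i\pm u_j|,\qquad\Delta_i=\min_{j\ne i}\Delta(i,j).$$

We have $t_j\le CN$ and $N^{-7}\le\Delta_i\le1$. The covariance of $y$ dominates both $\tau N^{-6}I$ and the Gram matrix of the $u_j$. So $y_j=y_j'+u_j\cdot\xi$, with $\xi$ standard and independent of $y'$.

For a nonempty set $T$ not containing $i$,

$$\Pr\Big(\max_{j\in T}|y_j|\le s\,\Big|\,y_i\Big)\le\min\big\{2s/\Delta_i,\ (Cs)^{\lfloor\tau|T|/2\rfloor}\big\}.\tag{A.7}$$

To see this, condition on $y'$ and $u_i\cdot\xi$. The first bound follows from $\operatorname{dist}(u_j,\mathbb Ru_i)\ge\Delta_i/\sqrt2$. For the second, (A.5) shows that every subspace of dimension at most $\tau|T|/2$ is at distance at least $\sqrt{\tau/2}$ from some $u_j$ with $j\in T$. Select such vectors successively, starting from $\mathbb Ru_i$.

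*Step 2: Local dependence is rare.* Let $P_T$ project onto $\operatorname{span}\{u_j:j\in T\}$, and put

$$\mathcal F_i=\{T\not\ni i:\ |P_Tu_i|>1/\ell\}.$$

By (A.5), $\sum_i|P_{T\setminus i}u_i|^2\le|T|$. Choose $T$ at random with inclusion probability $\ell^{-3}$. By Markov's inequality, all but $2N/\ell$ indices satisfy $\Pr(T\setminus i\in\mathcal F_i)\le1/2$. Call these indices *good*.

For good $i$, the family supplied by (F2) has at most $\ell^{5m}$ members of size $m$, and none is empty. Define

$$D_i(y)=\min\Big\{N^{-\tau},\ \min_{T\in\mathcal F_i}\max_{j\in T}|y_j|\Big\}.$$

This function is $1$-Lipschitz for the maximum norm. For good $i$ and all $s>0$,

$$\Pr(D_i(y)\le s\mid y_i)\lesssim N^\tau s/\Delta_i.\tag{A.8}$$

This is trivial for $s\ge N^{-\tau}$. Otherwise, sum (A.7) over the family from (F2). Sizes $m\le8/\tau$ contribute $\lesssim s/\Delta_i$. Larger sizes contribute at most $Cs\sum_m\ell^{5m}(CN^{-\tau})^{\tau m/4}\le Cs$.

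*Step 3: A sensitivity bound for correlated nodes.* We prove that

$$\sum_{i\text{ good}}t_i\sqrt{\Delta_i}\lesssim BN^{(3+\tau)/2}.\tag{A.9}$$

There are $O(\ell)$ dyadic ranges of $\Delta_i$. It suffices to treat the set $G$ of good indices with $\Delta\le\Delta_i<2\Delta$.

Let $\epsilon_0=N^{-30}$ and $A_i=\{|y_i|\le\epsilon_0,\ i\text{ pivotal}\}$. The number $t_i/N$ is the density at zero of $y_i$ restricted to the pivotal event. If $p$ is the density of $y$, this restricted density has derivative bounded by $\int|\partial_i^2p|\le CN^6$. Therefore

$$t_i/N\le\Pr(A_i)/(2\epsilon_0)+CN^{-24}.\tag{A.10}$$

The density of $y_i$ is at most $C$. By (A.8), the part of $A_i$ with $D_i<N^{-10}$ contributes at most $N^{-2}$ to (A.10). Split the rest into $O(\ell)$ ranges $s\le D_i<2s$, with $N^{-10}\le s\le N^{-\tau}$, and fix one range.

Put $\nu=\tau^{5/2}/128$, $s_1=s/(16\ell)$ and $s_2=\nu s_1/\ell$. With $y^0,\xi^1,\xi^2$ independent and $\xi^1,\xi^2$ standard, write

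$$y_j^1=y_j^0+s_1u_j\cdot\xi^1,\qquad y_j=y_j^1+s_2u_j\cdot\xi^2.$$

Outside an event of negligible probability,

$$\|y^1-y^0\|_\infty\le s/16,\qquad\|y-y^1\|_\infty\le\nu s_1\le s/16.\tag{A.11}$$

Define

$$\begin{aligned}
T_0&=\{j:|y_j^0|\le s/4\},\\
T_1&=\{i\in G\cap T_0:\ s/2\le D_i(y^0)\le3s\},\\
T_2&=\{i\in T_1:\ |y_i^1|\le2\nu s_1\}.
\end{aligned}$$

For $i\in G$, the event $A_i\cap\{s\le D_i(y)<2s\}$ together with (A.11) forces $i\in T_2$. Under (A.11), membership in $T_1$ forces $|y_i|\le s$ and $D_i(y)\le4s$. Hence (A.8) gives

$$\mathbb E|T_2|\le\mathbb E|T_1|\lesssim N^{1+\tau}s^2/\Delta.\tag{A.12}$$

We next show that the nodes in $T_2$ can be moved independently. Condition on $y^0$. Let $\mathcal E=\operatorname{span}\{u_j:j\in T_0\setminus T_1\}$, and let $\tilde u_i$ be the projection of $u_i$ onto $\mathcal E^\perp$.

For $i\in T_1$ we have $T_0\setminus i\notin\mathcal F_i$, since otherwise $D_i(y^0)\le s/4$. Thus $|\tilde u_i|^2\ge\tau-\ell^{-2}$.

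Let $\Gamma$ be the Gram matrix of $(\tilde u_i)_{i\in T_1}$ with its diagonal replaced by zero. Then $\|\Gamma\|\le1$. Its columns $\Gamma_i$ satisfy $|\Gamma_i|\le1/\ell$. Indeed, their entries are $u_i\cdot\tilde u_j$, where the vectors $\tilde u_j$, $j\ne i$, lie in the range of $P_{T_0\setminus i}$ and satisfy $\sum_j\tilde u_j\tilde u_j^T\preceq I$.

Put

$$\chi_i=\big(3-|y_i^1|/(\nu s_1)\big)_+,\qquad\Psi=\sum_{i\in T_1}\chi_i\Gamma_i\Gamma_i^T.$$

Each $\chi_i$ is a $\nu^{-1}$-Lipschitz function of $u_i\cdot\xi^1$, with mean at most $4\nu/\sqrt\tau$. So $\mathbb E\Psi\preceq(\tau^2/32)I$.

Apply (F3). The variables $u_i\cdot\xi'$ have covariance at most $I$, so Jensen's inequality allows them to be replaced by independent standard Gaussians. Since $\sum_i(\Gamma_i\Gamma_i^T)^2\preceq\ell^{-2}I$,

$$\mathbb E\operatorname{tr}e^{t(\Psi-\mathbb E\Psi)}\le N\exp\big(\pi^2t^2/(8\nu^2\ell^2)\big).$$

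Thus $\|\Psi\|\le\tau^2/16$ except with probability $Ne^{-c\ell^2}$. Since $\chi_i\ge1$ on $T_2$, we have $\|\Gamma_{T_2\times T_2}\|^2\le\|\Psi\|$. Outside a negligible event determined by $(y^0,\xi^1)$, the Gram matrix of $(\tilde u_i)_{i\in T_2}$ is therefore at least $(\tau/2)I$.

Condition now on such $(y^0,\xi^1)$ and on the projection of $\xi^2$ onto $\mathcal E$. This determines the bits in $T_0\setminus T_1$. Freeze every other bit outside $T_2$ at $\mathbf 1[y_j^1>0]$. Under (A.11), the frozen bits equal the true bits, so freezing causes a negligible error.

The conditional covariance of $(y_i)_{i\in T_2}$ is at least $s_3^2I$, where $s_3=s_2\sqrt{\tau/2}$. After conditioning on one more Gaussian summand, these coordinates are independent with variance $s_3^2$.

Let $p_i$ be the probability of the less likely sign of $y_i$. If $|\mathbb Ey_i|\le\ell s_3$, Mills' inequality gives

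$$\Pr(|y_i|\le\epsilon_0)\le C\ell\epsilon_0p_i/s_3.$$

Otherwise this probability is negligible. The event is independent of whether $i$ is pivotal for the frozen function.

Bit $i$ can be generated by making it uniform with probability $2p_i$ and fixing it at its likelier value otherwise. Averaging the sensitivity bound over the resulting subcubes gives

$$\sum_{i\in T_2}2p_i\Pr(i\text{ pivotal})\le B\sqrt{|T_2|}.$$

Remove the conditioning and apply (A.12):

$$\frac1{2\epsilon_0}\sum_{i\in G}\Pr(A_i,\ s\le D_i<2s)\lesssim B\sqrt{N^{1+\tau}/\Delta}.$$

Summing over the ranges and using (A.10) proves (A.9).

*Step 4: The determinant.* Put $t_*=BN^{1/2+\tau}$. Call $i$ *regular* if $t_i^2\Delta_i\le t_*^2$. By (A.9), all but $o(N)$ indices are regular.

Relabel so that $t_1\ge\dots\ge t_N$. The matrix in (A.4) is at most $M^{1/2}(I+\sum_jt_j^2u_ju_j^T)M^{1/2}$. Adding one vector at a time gives

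$$\tfrac12\ln\det\Big(I+\sum_jt_j^2u_ju_j^T\Big)=\sum_jc_j,\qquad c_j=\tfrac12\ln\Big(1+t_j^2u_j^T\Big(I+\sum_{i<j}t_i^2u_iu_i^T\Big)^{-1}u_j\Big).$$

By the triangle inequality,

$$c_j\le\ln(1+t_j),\qquad c_j\le\ln\big(2+t_j\Delta(i,j)\big)\quad(i<j).\tag{A.13}$$

Call a regular index $i$ a *leader* if $t_i>t_*$ and no earlier index is within distance $2t_*^2/t_i^2$. Every regular nonleader has $c_i\le\ln(2+2t_*)$.

Assign to each leader $i$ a nearest neighbor $j$. Since $\Delta(i,j)\le t_*^2/t_i^2$, the index $j$ comes later and is not a leader. Two leaders cannot share $j$, because the earlier would then be too close to the later. For each of these disjoint pairs, (A.13) and $t_i\le CN\le Ct_*^2$ give

$$c_i+c_j\le\ln\big[(1+t_i)(2+t_*^2/t_i)\big]\le2\ln t_*+C.$$

Each irregular index contributes at most $2\ell$. Thus $\sum_jc_j\le N\ln t_*+o(N\ell)$. With (A.6), the left side of (A.4) is at most $N\ln(B\sqrt N)+8\tau N\ell+o(N\ell)$. Since $\tau$ is arbitrary, the lemma follows. □

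**Lemma A.5.** *Fix $\kappa\ge2$ and $\varepsilon>0$. Let $N\ge N_0(\kappa,\varepsilon)$ and $B\ge1$, and assume (A1) with $\alpha\ge\frac12\log_2N$. Let $\sigma$ range over hard-limiting hidden layers, and let $h:\{0,1\}^N\to\{0,\dots,\kappa-1\}$ range over functions with sensitivity bound $B$. With high probability, there are at most*

$$\exp\big(NP\ln(B\sqrt N)+\varepsilon J\big)$$

*distinct vectors $(h(\sigma(X^j)))_{j\le J}$.*

*Proof.* Measure distance between functions by their Gaussian probability of disagreement. Fix $\eta\in(0,1)$, to be chosen below.

*Covering the class.* Each function has the form $\phi(Ux)$, where $U$ is $N\times P$ with orthonormal rows and $\phi$ is a function of the same type on $\mathbb R^N$. Normalize the hidden weights, approximating constant nodes by large thresholds. Raise the singular values of the weight matrix to at least $2N^{-3}$, and normalize its rows again. The Gram matrix is now at least $N^{-6}I$, and $\phi$ has moved by $O(N^{-2})\le\eta$.

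These functions on $\mathbb R^N$ form a totally bounded family. Choose a finite $\eta$-net among them. Its size does not depend on $P$.

For $\phi$ in this net, let $M_\phi$ be the matrix in (A.4), and put $\Theta=\eta M_\phi^{-1/2}$. For independent standard vectors $z,z^*$, set

$$z_t=\cos(t\Theta)z+\sin(t\Theta)z^*.$$

Then $z_t$ is standard, and $\dot z_t\sim N(0,\Theta^2)$ is independent of $z_t$. Almost surely, no two hyperplanes are crossed simultaneously. Rice's formula for the pivotal crossings gives

$$\Pr(\phi(z_0)\ne\phi(z_1))\le\sum_i\pi_i|\Theta w_i|\le\Big(N\sum_i\pi_i^2|\Theta w_i|^2\Big)^{1/2}\le\eta.$$

The distance between $\phi(U\cdot)$ and $\phi(U'\cdot)$ depends only on $K=UU'^T$, continuously for $\|K\|<1$. It is therefore below $2\eta$ near $K_0=\cos\Theta$. By (F1), for large $P$ every ball of radius $2\eta$ has Haar measure at least $e^{-P(\mathcal I(K_0)+1)}$. Moreover,

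$$\mathcal I(K_0)=-\ln\det\sin\Theta\le\tfrac12\ln\det M_\phi+N\ln(2/\eta).$$

Take a maximal $4\eta$-separated set for each $\phi$. By Lemma A.4, the whole class is covered by balls of radius $6\eta$ about at most

$$\exp\big(P[N\ln(B\sqrt N)+o(N\ell)]\big)\tag{A.14}$$

centers.

*Passing to the sample.* Round each unit weight vector $w$ to a point $w'$ of an $N^{-5}$-net of size at most $(3N^5)^P$. Clip its threshold to $[-\ell,\ell]$ and round it to a point $\theta'$ of a grid of spacing $N^{-3}$. The bit at $X^j$ can change only if

$$|(w-w')\cdot X^j|\ge N^{-3},\qquad|w'\cdot X^j-\theta'|\le2N^{-3},\qquad\text{or}\qquad|w'\cdot X^j|\ge\ell-1.$$

With high probability, $\|X\|^2\le9J$, so the first event occurs for at most $9JN^{-4}$ samples. For fixed $(w',\theta')$, the other two events have total probability at most $3N^{-3}$. They occur at least $m=\lceil J/(N\sqrt\ell)\rceil$ times with probability at most $N^{-m}$. Since $m\ge P\sqrt\ell/2$, a union bound covers all $(w',\theta')$. Rounding any network therefore changes at most $2J/\sqrt\ell$ outputs.

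For large $P$, there are at most $e^{7NP\ell}\le e^{14J}$ rounded networks. Assign each to a center within distance $6\eta$. The two disagree on at least $\beta J$ samples with probability at most $(6e\eta/\beta)^{\beta J}$. Given $\beta>0$, choose $\eta$ so that this is at most $e^{-15J}$.

With high probability, every output vector is then within Hamming distance $2\beta J$ of the vector of a center. Choose $\beta=\beta(\kappa,\varepsilon)$ so that such Hamming balls contain at most $e^{\varepsilon J/2}$ vectors. Now apply (A.14). □

### C. Proofs of the Theorems

**Proof of Theorem IV.1.** We prove slightly more: $N-1$ summation nodes, $Q$ products and order $r-1$ suffice. Put $\tau=\varepsilon/10$ and $Y^j=(2O^j-1)X^j$. For each fixed labeling, the $Y^j$ are independent standard Gaussians.

Lemma A.1 is used finitely many times. Taking $A=2\alpha N+1$ makes each application valid simultaneously for all labelings and all subsets of the required size. Perturb the resulting matrices slightly so that no hidden preactivation vanishes at a sample. The networks below are odd off their hyperplanes, so it suffices to achieve $F(Y^j)>0$.

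*Correcting errors.* The following device is adapted from [6]. Almost surely, any $P$ samples are linearly independent. Given a set $T$ of at most $P-1$ samples, choose $u$ orthogonal to exactly those samples, and $v$ with $v\cdot Y^j=1$ on $T$. For small $d$, the wedge $\omega_d(u\cdot x,v\cdot x)$ equals $1$ on $T$ and $0$ on the other samples. Adding a large multiple of it corrects $T$, at the cost of two nodes and two products of order one.

*Case 1: $r_*\le N^{3\tau}$.* Here $\alpha\le\frac12(1-\tau)^2\log_2N$. Put $b=(1-\tau)\log_2N$ and $a_i=\alpha N-i(b+1/\ell)$. As long as $a_i\ge N/\ell$, we maintain $\lfloor a_iP\rfloor$ undecided samples on which all earlier wedges vanish.

Choose $d$ so that $\delta=b/a_i$. Then $d=O(\ell^2/N)$. Put

$$f=\omega_d-\rho\operatorname{sgn}(v)(1-|\omega_d|),$$

where $\rho\in(0,2d]$ makes $\mathbb E[fv]=0$. This function is odd, and even in $u$, so it is orthogonal to affine functions. Also $h_0\le\delta\ln2+\rho^2$.

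Let $H=(1-\tau)\ell+2$. Then $a_ih_0\le H-1$. The part of the wedge with $|v|\le\ell$ has area $2d\ell^2$. For $\mathcal I(K)\le H$, (F1) gives

$$|c_f(K)|\le e^H(2d\ell^2)^2+4e^{-\ell^2/2}+2\rho\delta+\rho^2\le\frac1{16a_i}.$$

Lemma A.1, with $\beta=1/(2a_i\ell)$, supplies a wedge equal to $1$ on at least $(b-1/\ell)P$ undecided samples and to $0$ on at least $\lfloor a_{i+1}P\rfloor$. Keep exactly that many of the latter as undecided. At most $2P/\ell+1$ samples are neither decided nor kept.

There are at most $\alpha N/b\le(1-\tau)N/2$ steps. Give wedge $i$ output weight $3^{-i}$, so that the first nonzero wedge determines the sign. At most $3NP/\ell$ errors remain, and $O(N/\ell)$ further nodes correct them. The network has at most $N-1$ nodes and uses only products of order one.

*Case 2: $r_*>N^{3\tau}$.* Put

$$R=\Big\lfloor\frac{r_*}{4\log_2N}\Big\rfloor,\qquad d=\frac{R^2}{N^{1+\tau}},\qquad n=\Big\lfloor\frac{(1-\tau)N}2\Big\rfloor-2.$$

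Take $f$ from Lemma A.2. It is orthogonal to affine functions and has $h_0=\ln2$. Furthermore,

$$H_0\ge N\ln(r_*\sqrt N)-4\tau N\ell\ge(1-8\tau)N\alpha_c\ln2.$$

Thus (A.1) holds with $a=\alpha N$ and $H=H_0$.

Chebyshev's inequality gives $\mu(|S|>R)\le2nd/R^2\le N^{-\tau}$. By Lemma A.1, there is a projection for which all but $2N^{-\tau}J$ samples satisfy $f=1$ and $|S|\le R$.

Let $\varphi$ be the even polynomial of degree at most $2R$ that interpolates $(-1)^s$ at the integers $|s|\le R$. Then $\varphi(S)\operatorname{sgn}(t_1t_2t_3)$ is positive on those samples. Using $\sigma_i^2=\sigma_i$, it is a multilinear polynomial of degree at most $2R+3$ in $2n+3\le(1-\tau)N-1$ hidden bits.

Correcting the other samples takes $O(N^{1-\tau}\ell)\le\tau N$ nodes. The order is at most $2R+3\le r-1$. The number of all products of at most that order is bounded by $N^{2R+3}\le2^{r_*}\le Q$.

In both cases the product layer can be fixed in advance. For logistic nodes, multiply the hidden weights by a sufficiently large number. □

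**Proof of Theorem IV.2.** We first bound $E_{\min}$ from above. If $\alpha\le(1-\varepsilon/2)\alpha_c$, Theorem IV.1 gives $E_{\min}=0$. Otherwise, select the

$$J_0=\lfloor(1-\varepsilon/2)\alpha_cN(P-1)\rfloor$$

samples with the largest first coordinates. Their other coordinates remain independent standard Gaussians. By the preceding proof, they can be stored with $N-1$ nodes, $Q$ products and order $r-1$.

Use the last node to threshold the first coordinate, and include it in every product. Then $F=0$ on the unselected samples. Scaling the output weights gives $E_{\min}\le(J-J_0)\ln2$, which is the required upper bound.

The lower bound is trivial for $\alpha\le\alpha_c$, so assume $\alpha>\alpha_c$. Fix $\kappa=\lceil10/\varepsilon\rceil$ and put $h_j=\lfloor\kappa g(F(X^j))\rfloor$. By Lemmas A.3 and A.5, with high probability the number $\mathcal M$ of possible vectors $(h_j)$ satisfies

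$$\ln\mathcal M\le NP\ln(20\kappa r_*\sqrt N)+\varepsilon J/10.$$

For every network,

$$e^{-\widetilde E(W)}\le\prod_{j:O^j=1}\frac{h_j+1}\kappa\prod_{j:O^j=0}\frac{\kappa-h_j}\kappa.$$

Sum the right side over the possible vectors $(h_j)$ and average over the labels. This gives

$$\mathbb E_Oe^{-E_{\min}}\le\mathcal M\,2^{-J}(1+1/\kappa)^J.$$

By Markov's inequality, with conditional probability at least $1-e^{-P}$,

$$E_{\min}\ge J\ln2-NP\alpha_c\ln2-\varepsilon J/5-NP\ln(20\kappa)-P.$$

Since $\alpha\ge\frac12\log_2N$, the last two terms total at most $\varepsilon J/10$ for large $N$. This proves (IV.2).

If $\alpha\ge(1+\varepsilon)\alpha_c$, apply (IV.2) with $\varepsilon/4$. It gives $E_{\min}>0$, which excludes storage. □

**Proof of Theorem IV.3.** Here $r_*=\sqrt N$, so Case 2 applies. Since

$$(-1)^{\omega_d(u,v)}=\operatorname{sgn}(u+dv)\operatorname{sgn}(u-dv),$$

the function $f$ is the product of the signs of its hidden preactivations. Correct the samples with $f=-1$ by multiplying by $(-1)^{\omega_d}$ for each correcting wedge. This gives $N'\le N$ weight vectors with

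$$\prod_{i\le N'}\operatorname{sgn}(W_i\cdot X^j)=2O^j-1\qquad\text{for all }j.$$

For all $s,t>0$, the logistic network

$$F(x)=t\prod_{i\le N'}\big(2g(sW_i\cdot x)-1\big)$$

stores the samples and has the form (III.1). Set the unused weights to zero. First choose $s$ so that the graph penalty is arbitrarily small. Then let $t\to\infty$, so that $\widetilde E\to0$. Hence $\inf E=0$. It is not attained, because $E>0$ at all finite weights. □
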